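# ON UNIQUENESS FOR A MIXED DYNAMICAL SYSTEM WITH MAXIMAL MONOTONE OPERATORS AND A SINGULAR CLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two differential inclusions with maximal monotone operators are coupled. One carries an integral perturbation and runs on a continuous nondecreasing clock $\rho$, and the other runs on ordinary time. Each perturbation is Lipschitz on bounded sets in its own unknown, and we ask how rough it may be in the other unknown. First, for self-similar clocks and for clocks that are not singular, existence and uniqueness for all data (in separable Hilbert spaces, with linear growth and without compactness) are shown to be equivalent to an integral test on the moduli of continuity, whose exponent is determined by the clock. Every singular clock admits strictly more moduli than ordinary time. Next, necessary and sufficient conditions valid for every clock are obtained for moduli of logarithmic type and for Hölder moduli. Finally, for any prescribed moduli, a Baire generic clock makes the system well posed.

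2020 *Mathematics Subject Classification.* Primary: 34A60; Secondary: 34A12, 34G25, 28A80.

*Key words and phrases.* Differential inclusion, maximal monotone operator, integral perturbation, Osgood condition, singular measure.

## 1. Introduction and background material

This paper concerns the mixed differential system introduced by Abdi and Saïdi [1],

$$\begin{cases} -\dfrac{du}{d\rho}(t)\in B_1(t)u(t)+\displaystyle\int_0^t f_1(t,s,x(s),u(s))\,d\rho(s) & d\rho\text{-a.e. } t\in I:=[0,T],\\ -\dot x(t)\in B_2(t)x(t)+f_2(t,x(t),u(t)) & \text{a.e. } t\in I,\\ (u(0),x(0))=(u_0,x_0)\in \mathrm D(B_1(0))\times \mathrm D(B_2(0)). \end{cases}\tag{1.1}$$

Here $B_1(t)$ and $B_2(t)$ are maximal monotone operators in a real separable Hilbert space $H$. The function $\rho$ is continuous and nondecreasing with $\rho(0)=0$, and we call it a *clock*. In [1], existence is proved for every clock when the domains are relatively ball-compact. Uniqueness is proved there for linear clocks and locally Lipschitz perturbations.

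We ask whether the clock itself can produce uniqueness. In a single inclusion it cannot, since the substitution $r=\rho(t)$ removes it. In (1.1), however, the measures $d\rho$ and $dt$ may live on disjoint sets. An error must then travel back and forth between these sets in order to grow through the coupling. Suppose that $f_1$ is Lipschitz in $u$ and has modulus of continuity $\omega_1$ in $x$, while $f_2$ is Lipschitz in $x$ and has modulus $\omega_2$ in $u$. For which triples $(\rho,\omega_1,\omega_2)$ does (1.1) have exactly one solution for all such data?

Our first answer is the test

$$\int_0^1\Big(\frac{r^2}{\omega_1(r)\,\omega_2(r)}\Big)^{\gamma}\,\frac{dr}{r}=+\infty. \tag{$O_\gamma$}$$

We keep the variation and growth assumptions of [1] and drop compactness. If $d\rho$ is not singular, then $(O_{1/3})$ is necessary and sufficient. If $d\rho$ is self-similar without overlaps, with ratios $r_i$ and weights $p_i$, then the necessary and sufficient condition is $(O_\gamma)$ with $\sum_i(r_ip_i^2)^\gamma=1$. Moreover, a clock admits moduli beyond $(O_{1/3})$ if and only if it is singular. These facts come from Theorem 2.3, which also gives an exact criterion for every clock when the moduli are of logarithmic type.

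Inclusions with Lipschitz integral perturbations are studied in [3, 7], and Osgood perturbations of accretive operators in [4]. For Stieltjes systems with several clocks, uniqueness under Osgood and Montel–Tonelli conditions is proved in [9]. Those conditions do not take into account the relative position of the clocks. The closest sharp results concern scalar Volterra equations with power kernels; see Gripenberg [6], Mydlarczyk [10], and [11] for systems. For $\rho(t)=t$ and $\omega_2(r)=r$, the test $(O_{1/3})$ is their condition for an equation of order three. The new feature here is the dependence on the clock.

Our second topic is that of much rougher couplings. For Hölder moduli, not both Lipschitz, uniqueness can fail in ordinary time. We characterize all the clocks that restore it. For the symmetric Cantor clock built on $2^n$ intervals of length $\ell_n$, with $\ell_{n+1}\le\ell_n/3$, the condition becomes

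$$\sum_{n\ge1}2^{-n}\log\log(1/\ell_n)=+\infty,$$

whatever the Hölder exponents. We also show that, once arbitrary moduli are fixed, a generic clock gives existence and uniqueness. We do not obtain an explicit exact criterion when the clock and the moduli are both arbitrary.

Several ideas are borrowed. The comparison of successive approximations with a scalar equation is classical; see [4] and its references. The equation for $\gamma$ and the counting of cells behind it parallel the spectral theory of self-similar strings [5, 14]. Rescaling a linear system on each interval of a partition, as in Lemma 1.4, is a device used for canonical systems by Romanov [13]. Generic uniqueness with respect to the vector field goes back to Orlicz [12].

The rest of this section contains notation and three lemmas. Section 2 proves the general criterion and the integral test. Section 3 treats Hölder moduli and generic clocks.

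For a maximal monotone operator $B$, let $B^0w$ be the element of least norm of $Bw$. The pseudo-distance of [15] is

$$\operatorname{dis}(A,B)=\sup\Big\{\frac{\langle v-v',w'-w\rangle}{1+\|v\|+\|v'\|}:\ v\in Aw,\ v'\in Bw'\Big\}.$$

Subintervals of $I$ are closed, and two of them *overlap* if they have a common interior point. The letter $C$ denotes constants that may change from line to line. Put $\nu(t)=t+\rho(t)$. For $J=[a,b]$, write $|J|=b-a$, $\rho(J)=\rho(b)-\rho(a)$, and

$$G(J)=|J|\,\rho(J)^2,\qquad \Phi(\lambda,J)=\sup\sum_i\log^+\big(\lambda G(J_i)\big).$$

The supremum is over finite families of nonoverlapping intervals $J_i\subset J$. For such a family, Hölder's inequality and $\log^+r\le3r^{1/3}$ give

$$\sum_iG(J_i)^{1/3}\le G(J)^{1/3}\le\nu(J),\qquad \Phi(\lambda,J)\le3\lambda^{1/3}G(J)^{1/3}.\tag{1.2}$$

**Definition 1.1.** A *modulus* is a continuous nondecreasing function $\omega:[0,+\infty[\,\to[0,+\infty[$ such that $\omega(0)=0$, $\omega(1)\ge1$, and $\omega(r)/r$ is nonincreasing.

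The condition $\omega(1)\ge1$ is only a normalization. A modulus is subadditive, and for $0<\sigma\le1$ one has $\omega(\sigma)/\sigma\ge1$ and

$$\omega(r)\le\frac{\omega(\sigma)}{\sigma}(r+\sigma)\quad(r\ge0),\qquad \omega(r)\ge\frac{\omega(\sigma)}{\sigma}\,r\quad(0\le r\le\sigma).\tag{1.3}$$

**Lemma 1.2.** [2, 8] *Let $B_1(t)$, $B_2(t)$, $t\in I$, be maximal monotone operators such that*

$(H_1)$ *for some nondecreasing $\alpha\in W^{1,2}(I,\mathbb R)$ and all $s,t\in I$,*
$$\operatorname{dis}(B_1(t),B_1(s))\le|\rho(t)-\rho(s)|,\qquad \operatorname{dis}(B_2(t),B_2(s))\le|\alpha(t)-\alpha(s)|;$$

$(H_2)$ *for some $c\geq0$, $\|B_i^0(t)w\|\le c(1+\|w\|)$ for $t\in I$, $w\in\mathrm D(B_i(t))$, $i=1,2$.*

*For every bounded Borel map $h:I\to H$ and $u_0\in\mathrm D(B_1(0))$, the inclusion $-\frac{du}{d\rho}\in B_1(t)u+h(t)$ has a unique continuous solution of bounded variation with $u(0)=u_0$. Two such solutions satisfy*

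$$\|u(t)-u'(t)\|\le\|u_0-u_0'\|+\int_0^t\|h-h'\|\,d\rho.\tag{1.4}$$

*The same holds for absolutely continuous solutions of $-\dot x\in B_2(t)x+h(t)$, with $dt$ in place of $d\rho$.*

For the last existence statement, see also [7, Corollary 1.1]. Estimate (1.4) holds because monotonicity gives $d\sqrt{\varepsilon+\|u-u'\|^2}\le\|h-h'\|\,d\rho$ for every $\varepsilon>0$.

Given moduli $\omega_1,\omega_2$ and $L\ge1$, define on triples $y=(U,V,X)$ of bounded nonnegative Borel functions the operator

$$\mathcal T_Ly(t)=\Big(\int_0^tV\,d\rho,\ \ L\int_0^t\omega_1(X)\,d\rho,\ \ L\int_0^t\omega_2(U)\,ds\Big).$$

Its fixed points are continuous and nondecreasing, and a nonzero fixed point has $U\not\equiv0$. Inequalities between triples, and addition of constants, are understood componentwise.

**Lemma 1.3.** (i) *If $y\le\mathcal T_Ly$, then $\mathcal T_L$ has a fixed point above $y$.*

(ii) *There are solutions of $y^\varepsilon=\varepsilon+\mathcal T_Ly^\varepsilon$, $0<\varepsilon\le1$, that decrease to a fixed point of $\mathcal T_L$ as $\varepsilon\downarrow0$.*

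*Proof.* The operator preserves order and bounded pointwise convergence. Let $K=L\max_i\omega_i(1)$ and $R\ge1$. The triple $\bar y$ with all components equal to $Re^{K\nu}$ satisfies $R+\mathcal T_L\bar y\le\bar y$. In (i), the iterates of $y$ increase and stay below $\bar y$ if $R$ is large. In (ii), iterate $\varepsilon+\mathcal T_L$ from $0$. The iterates increase, stay below $\bar y$, and are nondecreasing in $\varepsilon$. Passing to the limit proves both assertions. □

The next Gronwall-type inequality measures how the two clocks interlace.

**Lemma 1.4.** *Let $\lambda\ge1$, and let $y_1,y_2,y_3$ be continuous, nonnegative and nondecreasing on $J=[a,b]\subset I$, with*
$$dy_1\le y_2\,d\rho,\qquad dy_2\le y_3\,d\rho,\qquad dy_3\le\lambda y_1\,dt.$$
*Then, with $C$ depending only on $T$ and $\rho(T)$,*
$$\max_ky_k(b)\le C\lambda^2e^{2\Phi(12\lambda,J)}\max_ky_k(a).$$

*Proof.* Divide $J$, from left to right, into intervals $J_1,\dots,J_N$ with $\lambda G(J_i)=\frac12$ for $i<N$ and $\lambda G(J_N)\le\frac12$. This is possible by the continuity of $\rho$, and the procedure stops by (1.2). Set

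$$m_i=\max\{\rho(J_i),(2\lambda T)^{-1/2}\},\qquad P_i=\max\{y_1,\ m_iy_2,\ m_i^2y_3\}.$$

Then $m_i=\rho(J_i)$ for $i<N$. For all $i$, one has $\lambda|J_i|m_i^2\le\frac12$ and $(2\lambda T)^{-1}\le m_i^2\le C$.

Let $P$ be the value of $P_i$ at the left end of $J_i$, and let $v_1,v_2,v_3$ be the values of $y_1,m_iy_2,m_i^2y_3$ at the right end. The assumptions give
$$v_1\le P+v_2,\qquad v_2\le P+v_3,\qquad v_3\le P+\tfrac12v_1.$$
Hence $P_i$ grows by a factor at most $6$ across $J_i$.

Next, $P_{i+1}\le\max\{1,m_{i+1}^2/m_i^2\}P_i$. For $i=N-1$ this factor is at most $C\lambda$. For $i\le N-2$ it equals
$$2\lambda|J_i|\max\{\rho(J_i)^2,\rho(J_{i+1})^2\}\le2\lambda G(J_i\cup J_{i+1}).$$
Since $P_1\le C\max_ky_k$ and $\max_ky_k\le C\lambda P_N$, it follows that

$$\max_ky_k(b)\le C\lambda^2\max_ky_k(a)\prod_{i=1}^{N-2}12\lambda G(J_i\cup J_{i+1}).$$

The intervals $J_i\cup J_{i+1}$ form two nonoverlapping families, according to the parity of $i$. The product is therefore at most $e^{2\Phi(12\lambda,J)}$. □

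## 2. Main result

By a solution of (1.1) we mean a pair $(u,x)$ satisfying (1.1), where $u$ is continuous of bounded variation, $du$ has a density with respect to $d\rho$, and $x$ is absolutely continuous. The perturbations $f_1:I\times I\times H\times H\to H$ and $f_2:I\times H\times H\to H$ are subject to the following conditions.

$(H_3)$ They are Borel maps, and their norms are at most $c(1+\|x\|+\|u\|)$ for some $c\ge0$.

$(H_4)$ For every $R>0$ there is $L\ge1$ such that, for all $t,s\in I$ and all $x,x',u,u'$ of norm at most $R$,
$$\begin{aligned}\|f_1(t,s,x,u)-f_1(t,s,x',u')\|&\le L\big(\omega_1(\|x-x'\|)+\|u-u'\|\big),\\ \|f_2(t,x,u)-f_2(t,x',u')\|&\le L\big(\|x-x'\|+\omega_2(\|u-u'\|)\big).\end{aligned}$$

**Definition 2.1.** The triple $(\rho,\omega_1,\omega_2)$ is *well posed* if (1.1) has exactly one solution for every $H$, all data satisfying $(H_1)$–$(H_4)$, and all admissible initial values. Otherwise it is *ill posed*.

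**Proposition 2.2.** *The triple is well posed if and only if, for every $L\ge1$, zero is the only fixed point of $\mathcal T_L$. In that case the solution depends continuously on $(u_0,x_0)$ in the uniform norm. In the opposite case, uniqueness fails already for $H=\mathbb R$ and $B_1=B_2=0$.*

*Proof.* Let $(U,V,X)$ be a nonzero fixed point. Take $H=\mathbb R$, $B_1=B_2=0$, $f_1=-L\omega_1(|x|)$ and $f_2=-L\omega_2(|u|)$. These data satisfy $(H_1)$–$(H_4)$, and both $(0,0)$ and $(U,X)$ solve (1.1) with zero initial values.

Assume now that no $\mathcal T_L$ has a nonzero fixed point. We first show that bounded nonnegative Borel functions $U,X$ vanish whenever

$$U(t)\le L\int_0^t\!\!\int_0^\tau\big(\omega_1(X)+U\big)\,d\rho\,d\rho(\tau),\qquad X(t)\le L\int_0^t\big(X+\omega_2(U)\big)\,ds.\tag{2.1}$$

Gronwall's inequality for the atomless measures $d\rho$ and $dt$ removes the linear terms, at the cost of replacing $L$ by $L'=Le^{L\rho(T)^2+LT}$. With $V(t)=L'\int_0^t\omega_1(X)\,d\rho$, the triple $y=(U,V,X)$ then satisfies $y\le\mathcal T_{L'}y$. By Lemma 1.3(i), $y=0$.

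**Existence.** For a continuous pair $(u,x)$, let $\mathcal P(u,x)=(\tilde u,\tilde x)$ be the pair given by Lemma 1.2 when the perturbations in (1.1) are evaluated along $(u,x)$. Comparison with the unperturbed solutions, using (1.4) and $(H_3)$, gives
$$1+\|\tilde u(t)\|+\|\tilde x(t)\|\le C+C\int_0^t(1+\|u\|+\|x\|)\,d\nu.\tag{2.2}$$
So the iterates $(u_n,x_n)$ of the constant pair $(u_0,x_0)$ under $\mathcal P$ are uniformly bounded. Put
$$U_n(t)=\sup\{\|u_k(s)-u_l(s)\|:\ k,l\ge n,\ s\le t\},$$
and define $X_n$ in the same way. By (1.4) and $(H_4)$, the inequalities (2.1) hold with $U_{n+1},X_{n+1}$ on the left and $U_n,X_n$ on the right. The decreasing limits satisfy (2.1), so they vanish. Thus the iterates converge uniformly. Since $\mathcal P$ is continuous by (1.4) and $(H_4)$, their limit solves (1.1).

**Uniqueness and continuous dependence.** Let $(u,x)$ and $(u^k,x^k)$ be solutions with $(u^k(0),x^k(0))\to(u(0),x(0))$. They are uniformly bounded, because (2.2) holds with a common constant. Put $U_n(t)=\sup\{\|u^k(s)-u(s)\|:k\ge n,\ s\le t\}$ and define $X_n$ likewise. The limits again satisfy (2.1), so $(u^k,x^k)\to(u,x)$ uniformly. A constant sequence gives uniqueness. □

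From now on, write
$$\Lambda(r)=\frac{\omega_1(r)\omega_2(r)}{r^2},\qquad \sigma_j=e^{-2^j},\qquad \Lambda_j=\Lambda(\sigma_j).$$
The sequence $(\Lambda_j)$ is nondecreasing, and $\Lambda_j\ge1$. We say that the moduli are *of logarithmic type* if $\Lambda(r^2)\le D\Lambda(r)$ for some $D\geq1$ and all $0<r\le1$.

**Theorem 2.3.** *Let $\rho$ be a clock and let $\omega_1,\omega_2$ be moduli.*

(a) *If the triple is ill posed, there are $K\ge1$ and a decreasing sequence $(t_j)_{j\ge j_0}$ in $I$ such that*
$$2^j\le2\Phi\big(K\Lambda_{j+1},[t_{j+1},t_j]\big)+3\log\Lambda_{j+1}+K\qquad(j\ge j_0).\tag{2.3}$$

(b) *The triple is ill posed if there are $L\ge1$, numbers $1\le\lambda_j\le L^2\Lambda_j$ with $\log\lambda_j=o(2^j)$, and a decreasing sequence $(t_j)_{j\ge j_0}$ in $I$ such that*
$$\Phi\big(\lambda_j,[t_{j+1},t_j]\big)\ge2^{j+2}\qquad(j\ge j_0).\tag{2.4}$$

(c) *For moduli of logarithmic type, the triple is ill posed if and only if there are $K\ge1$ and a decreasing sequence $(t_j)_{j\geq j_0}$ in $I$ such that $\Phi(K\Lambda_j,[t_{j+1},t_j])\ge2^j$ for all $j\ge j_0$.*

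*Proof.* **Part 1:** Let $(U,V,X)$ be a nonzero fixed point of $\mathcal T_L$. For large $j$, let $t_j$ be the first time at which $\max\{U,V,X\}=\sigma_j$. Fix $j$, and put $\sigma=\sigma_{j+1}$, $\lambda=L^2\Lambda_{j+1}$ and
$$y_1=U+\sigma,\qquad y_2=V,\qquad y_3=L\frac{\omega_1(\sigma)}\sigma(X+\sigma).$$
By (1.3), Lemma 1.4 applies on $[t_{j+1},t_j]$. Moreover,
$$\max_ky_k(t_{j+1})\le2\lambda\sigma_{j+1},\qquad \max_ky_k(t_j)\ge\sigma_j.$$
Since $\sigma_j/\sigma_{j+1}=e^{2^j}$, taking logarithms yields (2.3). This proves (a).

**Part 2:** Under the assumptions of (b), let $(U,V,X)=y^\varepsilon$ be given by Lemma 1.3(ii), and put $Z=\max\{U,V,X\}$. We claim that there is $j_1$, independent of $\varepsilon$, such that
$$Z(t_{j+1})\ge\sigma_{j+1}\ \Longrightarrow\ Z(t_j)\ge\sigma_j\qquad(j\ge j_1).\tag{2.5}$$

Suppose that $Z(t_{j+1})\ge\sigma_{j+1}$ and $Z(t_j)<\sigma_j$. The three functions are nondecreasing, so (1.3) gives, for every $J=[a,b]\subset[t_{j+1},t_j]$,

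$$U(b)\ge\rho(J)V(a),\quad V(b)\ge L\frac{\omega_1(\sigma_j)}{\sigma_j}\rho(J)X(a),\quad X(b)\ge L\frac{\omega_2(\sigma_j)}{\sigma_j}|J|\,U(a).\tag{2.6}$$

Multiplying these inequalities, one obtains
$$(UVX)(b)\ge\lambda_jG(J)\,(UVX)(a).\tag{2.7}$$

By (2.4), there are nonoverlapping $J_1,\dots,J_N\subset[t_{j+1},t_j]$, numbered from left to right, with $\lambda_jG(J_i)>1$ and $\sum_i\log(\lambda_jG(J_i))\ge2^{j+2}-1$. Each term is at most $\log(\lambda_jG(I))=o(2^j)$. Hence, for large $j$, one has $N\ge3$, and the terms with $i\ge3$ sum to at least $2^{j+2}-o(2^j)$.

The inequality $\lambda_jG(J_i)>1$ also implies $\min\{|J_i|,\rho(J_i)\}\ge\kappa/\lambda_j$, where $\kappa\in\,]0,1]$ depends only on $T$ and $\rho(T)$. The inequalities (2.6) transmit lower bounds along the cycle $U\to X\to V\to U$. Applying them on $J_1$ and then on $J_2$, we find that all three functions are at least $(\kappa/\lambda_j)^2\sigma_{j+1}$ at the right end of $J_2$. Now (2.7), applied on $J_3,\dots,J_N$, gives
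$$\log(UVX)(t_j)\ge-3\cdot2^{j+1}+2^{j+2}-o(2^j)=-2\cdot2^j-o(2^j),$$
with an error term independent of $\varepsilon$. But $Z(t_j)<\sigma_j$ gives $\log(UVX)(t_j)<-3\cdot2^j$. This is impossible for large $j$, which proves (2.5).

Since $Z\ge\varepsilon\ge\sigma_j$ for all large $j$, descending induction yields $Z(t_{j_1})\ge\sigma_{j_1}$. Letting $\varepsilon\downarrow0$ produces a nonzero fixed point of $\mathcal T_L$. This proves (b).

**Part 3:** For moduli of logarithmic type, $\Lambda_{j+1}\le D\Lambda_j$, so $\log\Lambda_j=O(j)$. If the triple is ill posed, (2.3) gives $\Phi(K\Lambda_{j+1},[t_{j+1},t_j])\ge2^{j-2}$ for large $j$. The sequence $(t_{j+2})$ then satisfies the condition in (c) with the constant $KD^3$. Conversely, if that condition holds, then (b) applies to $(t_{j+2})$ with $\lambda_j=KD^2\Lambda_j$. □

We now describe self-similar clocks. Let $S_1,\dots,S_n$, $n\ge2$, be increasing affine maps with ratios $r_i\in\,]0,1[$ that send $I$ onto nonoverlapping subintervals of $I$. Let $p_i>0$ with $\sum_ip_i=1$. The intervals $S_{i_1}\circ\dots\circ S_{i_k}(I)$, $k\ge0$, are called *cells*. The clock is *self-similar* if $d\rho$ is the atomless probability measure that gives each such cell the mass $p_{i_1}\cdots p_{i_k}$.

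**Theorem 2.4.** *Let $\omega_1,\omega_2$ be arbitrary moduli.*

(i) *If $\rho$ is self-similar and $\sum_i(r_ip_i^2)^\gamma=1$, the triple is well posed if and only if $(O_\gamma)$ holds.*

(ii) *Condition $(O_{1/3})$ implies well-posedness for every clock. It is also necessary if $d\rho$ is not singular with respect to Lebesgue measure.*

*Moreover, for every singular clock there are moduli that violate $(O_{1/3})$ and form with it a well-posed triple.*

*Proof.* **Part 1:** We derive the test from bounds on $\Phi$. By monotonicity of $\Lambda$, condition $(O_\gamma)$ is equivalent to $\sum_j2^j\Lambda_j^{-\gamma}=+\infty$.

Suppose that, for some finite atomless measure $\mu$ and all $\lambda\ge1$ and $J\subset I$,
$$\Phi(\lambda,J)\le\lambda^\gamma\mu(J)+C\log(e\lambda).\tag{2.8}$$
If the triple is ill posed, (2.3) gives
$$2^j\le C\Lambda_{j+1}^\gamma\,\mu([t_{j+1},t_j])+C\log(e\Lambda_{j+1}).$$
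One of the two terms on the right is at least $2^{j-1}$. So, for each large $j$, either $2^j\Lambda_{j+1}^{-\gamma}\le2C\mu([t_{j+1},t_j])$ or $e\Lambda_{j+1}\ge\exp(2^{j-1}/C)$. It follows that $\sum_j2^j\Lambda_{j+1}^{-\gamma}<+\infty$. Thus *under (2.8), condition $(O_\gamma)$ is sufficient.*

Suppose next that, for some nonzero finite atomless measure $\mu$ and all $\lambda\ge1$ and $J\subset I$,
$$\Phi(\lambda,J)\ge\lambda^\gamma\mu(J)-C.\tag{2.9}$$
If $(O_\gamma)$ fails, the numbers $\lambda_j=\min\{\Lambda_j,4^{j/\gamma}\}$ satisfy $\sum_j2^j\lambda_j^{-\gamma}<+\infty$. For $j_0$ large, we can therefore choose a decreasing sequence $(t_j)_{j\ge j_0}$ with
$$\mu([t_{j+1},t_j])=(2^{j+2}+C)\lambda_j^{-\gamma}.$$
Theorem 2.3(b) applies. Thus *under (2.9), condition $(O_\gamma)$ is necessary.*

**Part 2:** Let $\rho$ be self-similar. Let $w$ be the self-similar measure with the same maps and with weights $(r_ip_i^2)^\gamma$. Then $w(Q)=(G(Q)/T)^\gamma$ for every cell $Q$.

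For $0<\varepsilon\le T$, let $\mathcal C_\varepsilon$ be the finite family of maximal cells with $G(Q)<\varepsilon$. These cells do not overlap, they carry both $d\rho$ and $w$, and they satisfy $G(Q)\ge\kappa\varepsilon$, where $\kappa=\min_ir_ip_i^2$. At most two of them overlap a given interval $J$ without being contained in it. Consequently, at least $(T/\varepsilon)^\gamma w(J)-2$ of them lie in $J$, and at most $(T/(\kappa\varepsilon))^\gamma w(J)+2$ of them overlap $J$.

The first count, with $\varepsilon=e/(\kappa\lambda)$, proves (2.9) for $\lambda\ge e/(\kappa T)$, with $\mu$ a positive multiple of $w$. Smaller values of $\lambda$ are covered by increasing $C$.

An interval $J'\subset J$ with $G(J')\ge\varepsilon$ has positive mass, so it overlaps a cell of $\mathcal C_\varepsilon$. It cannot be contained in that cell, so its interior contains an endpoint of the cell. Hence a nonoverlapping family $(J_i)$ in $J$ has at most $C\varepsilon^{-\gamma}w(J)+4$ members with $G(J_i)\ge\varepsilon$. If $\lambda T>1$, then
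$$\sum_i\log^+(\lambda G(J_i))=\int_{1/\lambda}^T\#\{i:G(J_i)\ge\varepsilon\}\,\frac{d\varepsilon}\varepsilon\le C\lambda^\gamma w(J)+4\log(\lambda T),$$
and otherwise the sum is zero. This proves (2.8), and hence (i).

**Part 3:** For every clock, (1.2) gives (2.8) with $\gamma=1/3$ and $\mu=3\,d\nu$.

If $d\rho$ is not singular, then $d\rho\ge\kappa\mathbf 1_E\,dt$ for some $\kappa>0$ and some Borel set $E$ of positive Lebesgue measure. Hence $G(J)\ge\kappa^2|E\cap J|^3$ for all $J$. Put $h=(e/(\kappa^2\lambda))^{1/3}$. An interval $J$ contains $\lfloor|E\cap J|/h\rfloor$ nonoverlapping intervals that each meet $E$ in measure $h$, and each contributes at least $1$ to $\Phi(\lambda,J)$. This gives (2.9) with $\gamma=1/3$ and proves (ii).

**Part 4:** Let $d\rho$ be singular. For $\delta>0$, there is a finite union $A$ of intervals with $|A|<\delta$ and $d\rho(I\setminus A)<\delta$. Its endpoints divide $I$ into intervals $I_1,\dots,I_N$. Hölder's inequality, applied separately to those inside and outside $A$, gives
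$$\sum_kG(I_k)^{1/3}\le\eta:=\delta^{1/3}\rho(T)^{2/3}+T^{1/3}\delta^{2/3}.$$
In a nonoverlapping family, at most $N$ members lie in no $I_k$. By (1.2),
$$\Phi(\lambda,I)\le3\eta\lambda^{1/3}+N\log^+(\lambda G(I)).$$
As $\delta$ is arbitrary, $\Phi(\lambda,I)=o(\lambda^{1/3})$ when $\lambda\to+\infty$.

We can therefore choose positive integers $j_1<j_2<\cdots$ such that the numbers $\beta_i=(i^22^{j_i})^3$ satisfy $\Phi(i\beta_i,I)+\log\beta_i\le2^{j_i}/i$. Define the moduli
$$\omega_1(r)=\inf_i\beta_i\max\{r,\sqrt{\sigma_{j_i}r}\},\qquad\omega_2(r)=r.$$
They violate $(O_{1/3})$, because
$$\int_0^1\Lambda(r)^{-1/3}\frac{dr}r\le\sum_i\beta_i^{-1/3}\int_0^1\min\{1,(r/\sigma_{j_i})^{1/6}\}\frac{dr}r=\sum_i\frac{2^{j_i}+6}{i^22^{j_i}}<+\infty.$$
On the other hand, $\Lambda_{j_i}\le\beta_i$. If the triple were ill posed, (2.3) with $j=j_i-1$ would give $2^{j_i-1}\le3\cdot2^{j_i}/i+K$ for all large $i$, which is false. □

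For powers of the logarithm, the thresholds are explicit.

**Corollary 2.5.** *Let $\omega_i(r)$ be comparable to $r\log^{q_i}(1/r)$ near zero, with $q_1,q_2\ge0$. For $\rho(t)=t$, the triple is well posed if and only if $q_1+q_2\le3$. For the middle-thirds Cantor function on $[0,1]$, it is well posed if and only if*
$$q_1+q_2\le2+\log_23.$$

*Proof.* Condition $(O_\gamma)$ reads $\gamma(q_1+q_2)\le1$. For the Cantor function, $2\cdot12^{-\gamma}=1$. □

## 3. A problem with rough couplings

For a strictly decreasing sequence $(t_n)_{n\ge0}$ in $I$, consider the alternate increments of the two clocks,
$$a_n=\rho(t_{2n})-\rho(t_{2n+1}),\qquad b_n=t_{2n+1}-t_{2n+2}.$$

**Theorem 3.1.** *Let $\rho$ be any clock. Let $\omega_i(r)=r^{\theta_i}$, where $\theta_1,\theta_2\in\,]0,1]$ and $\theta:=\theta_1\theta_2<1$. The triple is ill posed if and only if there is a strictly decreasing sequence in $I$ with all $a_n>0$ and*
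$$\sum_{n\ge0}\theta^n\log\frac1{a_nb_n}<+\infty.\tag{3.1}$$

Since $a_n,b_n\to0$, the terms of this series are eventually positive.

*Proof.* **Part 1:** We start with an observation valid for all moduli. Suppose that bounded sequences of positive numbers $\xi_n,\eta_n$ satisfy
$$\xi_n\le b_n\,\omega_2(\eta_{n+1}),\qquad\eta_n\le\tfrac12a_n^2\,\omega_1(\xi_n).\tag{3.2}$$
Set
$$U=\sup_n\eta_n\mathbf 1_{[t_{2n},T]},\qquad X=\sup_n\xi_n\mathbf 1_{[t_{2n+1},T]},\qquad V(t)=\int_0^t\omega_1(X)\,d\rho.$$
For $t\ge t_{2n+1}$, integration over $[t_{2n+2},t_{2n+1}]$ gives $\int_0^t\omega_2(U)\,ds\ge\xi_n$. For $t\ge t_{2n}$, two integrations over $[t_{2n+1},t_{2n}]$ give $\int_0^tV\,d\rho\ge\frac12a_n^2\omega_1(\xi_n)\ge\eta_n$. Thus $(U,V,X)\le\mathcal T_1(U,V,X)$. By Lemma 1.3(i) and Proposition 2.2, the triple is ill posed.

Now assume (3.1). After discarding an even number of initial points, we may suppose that $a_n,b_n\le1$. The numbers
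$$\eta_n=\prod_{k\ge n}\big(\tfrac12a_k^2b_k^{\theta_1}\big)^{\theta^{k-n}},\qquad\xi_n=b_n\eta_{n+1}^{\theta_2}$$
then lie in $]0,1]$ and satisfy (3.2) with equality.

**Part 2:** For the converse we need a way of selecting points. Let $\mu$ be an atomless measure on $[0,t]$ of mass at most $M$, and let $F:[0,t]\to[0,1]$ be continuous. Suppose that $e^{-y}\le C_0\int_0^tF\,d\mu$ with $y\ge0$. We claim that some $s<t$ satisfies
$$\log\frac M{\mu([s,t])}+\log\frac1{F(s)}\le y+C\log(2+y),\tag{3.3}$$
where $C$ depends only on $C_0M$.

Choose $s$ maximizing $F(s)\mu([s,t])$, and write the maximum, which is positive, as $A=Me^{-\beta}$ with $\beta\geq0$. The left side of (3.3) equals $\beta$. The map $\tau\mapsto\mu([\tau,t])$ sends $\mu$ to Lebesgue measure on $[0,\mu([0,t])]$, so
$$\int_0^tF\,d\mu\le\int_0^M\min\{1,A/r\}\,dr=Me^{-\beta}(1+\beta).$$
Hence $\beta\le y+\log(1+\beta)+\log(C_0M)$. This first gives $\beta\le2y+C$, and substituting this bound in the logarithm gives (3.3).

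**Part 3:** Let $(U,V,X)$ be a nonzero fixed point of $\mathcal T_L$. Then
$$U(t)\le L\rho(T)\int_0^tX^{\theta_1}d\rho,\qquad X(t)=L\int_0^tU^{\theta_2}ds.$$
Since $X$ vanishes as long as $U$ does, there is $t_0$ with $0<U(t_0)\le1$ and $X(t_0)\le1$. Let $M=\max\{T,\rho(T)\}$. Apply Part 2 alternately with $(F,\mu)=(X^{\theta_1},d\rho)$ and $(F,\mu)=(U^{\theta_2},dt)$. This produces points $t_0>t_1>\cdots$ such that $y_n=-\log U(t_{2n})$ and $z_n=-\log X(t_{2n+1})$ are finite and
$$\log\frac M{a_n}+\theta_1z_n\le y_n+C\log(2+y_n),\qquad\log\frac M{b_n}+\theta_2y_{n+1}\le z_n+C\log(2+z_n).$$
All terms are nonnegative. Hence $y_n$ and $z_n$ grow at most geometrically, and the last term of each inequality is $O(n+1)$. Adding $\theta_1$ times the second inequality to the first, one gets
$$\log\frac M{a_n}+\theta_1\log\frac M{b_n}\le y_n-\theta y_{n+1}+C(n+1).$$
Multiply by $\theta^n$ and sum. The terms in $y_n$ telescope to at most $y_0$, and (3.1) follows. □

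For $\rho(t)=t$, the sequence $t_n=2^{-n}T$ satisfies (3.1) for every $\theta<1$. Thin Cantor clocks behave differently.

Let $T=\ell_0=1$ and $0<\ell_{n+1}\le\ell_n/3$. Start from $[0,1]$, and retain in each cell of generation $n$ its two end intervals of length $\ell_{n+1}$. The *Cantor clock* associated with $(\ell_n)$ gives mass $2^{-n}$ to each cell of generation $n$.

**Corollary 3.2.** *For this clock and any Hölder moduli as in Theorem 3.1, the triple is well posed if and only if*
$$\sum_{n\ge1}2^{-n}\log\log(1/\ell_n)=+\infty.$$

*Proof.* Put $h_n=\log(1+\log(1/\ell_n))$. The series above converges if and only if $\sum_n2^{-n}h_n$ does.

Suppose that it converges. Let $M_n=\lceil(h_{n+1}+n)/\log(1/\theta)\rceil$, and choose $n_0\ge1$ with $\sum_{n\ge n_0}2^{-n}M_n\le1$. Moving leftwards from $1$, take $M_{n_0}$ consecutive cells of generation $n_0$, then the next $M_{n_0+1}$ cells of generation $n_0+1$, and so on. The choice of $n_0$ leaves enough mass at each stage. Call these cells $Q_0,Q_1,\dots$. Let $t_{2k}$ be the right endpoint of $Q_k$ and $t_{2k+1}$ its midpoint.

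If $Q_k$ has generation $n>n_0$, then $k\ge M_{n-1}$, $a_k=2^{-n-1}$ and $b_k\ge\ell_n/2$. This generation therefore contributes to (3.1) at most
$$\frac{\theta^{M_{n-1}}}{1-\theta}(n+3)e^{h_n}\le\frac{(n+3)e^{1-n}}{1-\theta}.$$
So (3.1) holds, and the triple is ill posed.

Conversely, suppose that (3.1) holds for some sequence. Then $b_k\ge\exp(-D\theta^{-k})$ for some $D\ge1$ and all $k$. Let $n(k)$ be the least $n$ with $\ell_n\le\exp(-D\theta^{-k-1})$. The interval $[t_{2k+3},t_{2k+2}]$ has positive mass, so it meets a cell of generation $n(k)$. Since $b_k,b_{k+1}\ge\ell_{n(k)}$, this cell lies in $[t_{2k+4},t_{2k+1}]$. The latter intervals are disjoint for indices $k$ of the same parity. Hence
$$2\ge\sum_k2^{-n(k)}=\sum_n2^{-n-1}\,\#\{k:n(k)\le n\}.$$
Finally, $n(k)\le n$ means $D\theta^{-k-1}\le\log(1/\ell_n)$, which holds for at least $h_n/\log(1/\theta)-C$ indices $k$. Thus $\sum_n2^{-n}h_n<+\infty$. □

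We finish with arbitrary moduli. Let $\mathcal R$ be the set of all clocks on $I$, a complete metric space for the uniform distance. Assumption $(H_1)$ ties $B_1$ to the clock, but it holds for every clock if $B_1(t)=A(\rho(t))$, where $A(r)$, $r\ge0$, are maximal monotone and $\operatorname{dis}(A(r),A(r'))\le|r-r'|$.

**Theorem 3.3.** *For any moduli $\omega_1,\omega_2$, there is a dense $G_\delta$ subset of $\mathcal R$, consisting of strictly increasing clocks, on which $(\rho,\omega_1,\omega_2)$ is well posed.*

*Proof.* Put $\omega=\max\{\omega_1,\omega_2\}$. For an integer $q\ge1$ and $\delta\ge0$, let
$$g_q(z)=z+q^2\omega(z),\qquad\Psi_{q,\delta}(z)=g_q\big(z+q\,\omega(q)\,\delta\big).$$
The function $\Psi_{q,\delta}(z)$ is nondecreasing in $z$ and continuous in $(\delta,z)$, and $\Psi_{q,0}(0)=0$. So for each $N$ there is $\delta=\delta(q,N)>0$ such that the $N$-th iterate of $\Psi_{q,\delta}$ at $0$ is at most $1/q$.

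Let $\mathcal O_q$ be the set of clocks for which there is a partition $0=s_0<\dots<s_N=T$, with $N$ arbitrary, such that
$$\min\{s_i-s_{i-1},\ \rho(s_i)-\rho(s_{i-1})\}<\delta(q,N)\qquad(1\le i\le N).\tag{3.4}$$
This set is open. To see that it is dense, take a clock and divide $I$ into $n$ intervals on which its increments are less than $\varepsilon$. On each interval, replace the clock by one that makes the same increment linearly on a proper initial piece of length less than $\delta(q,2n)$, and is then constant. The new clock lies in $\mathcal O_q$ and is within $\varepsilon$ of the old one.

Let $\rho\in\bigcap_q\mathcal O_q$, and suppose that $(U,V,X)$ is a nonzero fixed point of some $\mathcal T_L$. Choose $q$ larger than $T$, $L$, $L\rho(T)$, $U(T)$, $X(T)$ and $1/U(T)$. Then
$$U\le q^2\omega(X),\qquad X\le q^2\omega(U),\qquad dU\le q\,\omega(q)\,d\rho,\qquad dX\le q\,\omega(q)\,dt.$$
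Take a partition as in (3.4), and put $\delta=\delta(q,N)$ and $z_i=\max\{U(s_i),X(s_i)\}$. By the last two inequalities, one of $U(s_i)$, $X(s_i)$ is at most $z_{i-1}+q\,\omega(q)\delta$. The first two then give $z_i\le\Psi_{q,\delta}(z_{i-1})$. Since $z_0=0$, it follows that $U(T)\le1/q$, a contradiction. By Proposition 2.2, the triple is well posed.

For rationals $r<r'$ in $I$, the set $\{\rho:\rho(r)<\rho(r')\}$ is also open and dense. Intersecting all these sets with $\bigcap_q\mathcal O_q$ and applying Baire's theorem completes the proof. □

**Remark 3.4.** The moduli must be fixed before the clock: every nonconstant clock is ill posed for some moduli. Indeed, choose $(t_n)$ with $\rho(t_n)$ strictly decreasing. Then choose $r_n$ strictly decreasing to zero so fast that $c_n=r_n/\min\{b_n,a_n^2/2\}$ tends to zero. There is a concave modulus $\omega$ with $\omega(r_{n+1})\ge c_n$ for all $n$. Condition (3.2) then holds with $\omega_1=\omega_2=\omega$ and $\xi_n=\eta_n=r_n$.
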